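# Clusterwise functional linear regression from sparse to dense designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional linear regression with an unknown number of latent groups, at most $\bar K$, when each of $n$ curves is measured with noise at $N$ random times. The groups have distinct slopes, and labels and errors are independent of the predictor. The predictor satisfies moment and density conditions, and smoothness is measured in a known basis. We select the number of groups consistently and estimate the slopes at the minimax squared $L^2$ rate $n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)}$, where $a$ and $b$ are the known decay exponents of the covariance and the slopes. This holds for every $N\ge4\bar K-2$ if the errors share an unknown law with $4\bar K-2$ moments. It holds for $N\ge2\log n$ with group-specific errors having no moments, under a tail condition on the predictor. When $N<\bar K$, the slopes need not be identifiable. The intercepts are estimated at the root-$n$ rate if the predictor is Gaussian or $N\ge n^{a/(a+2b-1)}$.

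*Keywords:* Discrete observations; Minimax rate; Order selection; Subgroup analysis

## 1. Introduction

Longitudinal studies often relate a scalar outcome to a trajectory that is recorded at only a few visits. If the population contains unobserved subgroups, both the trajectory and the group label are missing. We ask how many measurements per subject are needed to recover the group-specific regressions, and how accurately they can be recovered.

We consider the clusterwise functional linear model

$$Y_i=\mu_k^0+\int_0^1X_i(t)\beta_k^0(t)\,dt+\epsilon_i\quad\text{if }Z_i=k,\qquad i=1,\dots,n.\tag{1}$$

The labels $Z_i\in\{1,\dots,K_0\}$ and the number $K_0$ are unknown. Besides $Y_i$, we observe the times $T_{ij}$ and the values

$$W_{ij}=X_i(T_{ij})+e_{ij},\qquad j=1,\dots,N.\tag{2}$$

For scalar predictors, the classical approaches are $K$-means fitting (Späth, 1979) and mixture likelihood (DeSarbo and Cron, 1988). Kitamura and Laage (2018) used conditional Fourier and Laplace transforms to identify mixtures of regressions with unspecified errors. Do et al. (2022) derived estimation rates from strong identifiability.

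For functional predictors, Yao et al. (2011) introduced functional mixture regression, and Wang et al. (2023) obtained order consistency and minimax rates by penalized likelihood. Li et al. (2021) avoided a parametric error law. For a $K$-means estimator, they stated order consistency, root-$n$ intercepts and the slope rate of Hall and Horowitz (2007). Their theorems require $N/n^{5/4}\to\infty$, and we show below that they can fail when the groups overlap.

The effect of $N$ is understood for a single group. Yan and Yao (2026a,b) showed that the optimal squared $L^2$ rate is

$$\rho_n=n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)},\tag{3}$$

when the eigenvalues decay as $j^{-a}$ and the slope coefficients as $j^{-b}$. Their estimators use covariances, which in model (1) determine only the average slope. We know of no corresponding result for latent groups.

Our approach regresses a transform of $Y$ on $X$ and estimates the resulting nonlinear loss directly from (2). It neither reconstructs curves nor assigns subjects to groups.

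We make three contributions under the assumptions of Section 3. First, we select $K_0$ with error probability $O(1/n)$ and attain (3), with no logarithmic loss. If $K_0\le\bar K$, then $4\bar K-2$ measurements per curve suffice for a common error law with enough moments. For arbitrary group-specific error laws and light-tailed predictors, $2\log n$ suffice. Second, the intercepts are root-$n$ consistent if the predictor is Gaussian or $N\ge n^{a/(a+2b-1)}$. In the smoothness range of Li et al. (2021), order consistency and both of their rates therefore hold with $o(n^{1/2})$ measurements per curve. Third, the rate (3) is optimal, and fewer than $\bar K$ measurements cannot identify the slopes in general. In the common-error model, the number of measurements needed is thus of exact order $\bar K$.

Our assumptions and those of Li et al. (2021) are not nested. We drop eigenvalue spacing and path differentiability, and weaken $b>a/2+1$ to $b>1$. We add distinct slopes, a density condition and a known bound $\bar K$. We also use a known basis, which need not diagonalize the covariance. Our observation times are random, and Corollary 1 treats dense deterministic grids.

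Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses open questions. The proofs are in Appendix A.

## 2. Estimation

Fix $a>1$, $b>1$, an integer $\bar K$, a constant $C_0\ge1$ and an orthonormal basis $\{\varphi_j\}$ of $L^2[0,1]$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $L^2$ inner product and norm, and put $\|h\|_a^2=\sum_jj^{-a}\langle h,\varphi_j\rangle^2$. The method has a polynomial version (P) and a trigonometric version (T).

* **(P)** Let $r=2\bar K-1$. We compute with real polynomials in $z$ modulo $z^{r+1}$, so that $e^{zy}=\sum_{s=0}^rz^sy^s/s!$. Let $M=1+\sum_{s=2}^rM_sz^s$.
* **(T)** We compute in $\mathbb C$, with $z=\mathrm i\omega$, $\omega=1/C_0$ and $M=1$.

These objects are treated as vectors in $\mathbb R^{r+1}$ and $\mathbb R^2$, respectively, with the Euclidean dot product. For $\theta=(M,(p_k,\mu_k,\beta_k)_{k\le K})$, define

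$$f_\theta(X)=M\sum_{k=1}^Kp_ke^{z(\mu_k+\langle X,\beta_k\rangle)},\qquad \ell_\theta=|f_\theta(X)|^2-2f_\theta(X)\cdot e^{zY}.$$

The convex parameter set $\Theta_K$ is given by

$$0\le p_k\le1,\qquad|\mu_k|\le C_0,\qquad|M_s|\le C_0,\qquad|\langle\beta_k,\varphi_j\rangle|\le C_0j^{-b}.$$

Since $X$ is unobserved, we replace $\ell_\theta$ by a corrected loss $\hat\ell_\theta$, in the spirit of Nakamura (1990). Drop the subject index and put $V_j(h)=W_jh(T_j)$, which has conditional mean $\langle X,h\rangle$.

In version (P), expand $\ell_\theta$ and replace each product $\prod_{l=1}^s\langle X,h_l\rangle$, where $s\le2r$, by

$$\mathcal U(h_1,\dots,h_s)=\frac{(N-s)!}{N!}\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_{l=1}^sV_{j_l}(h_l).$$

The case $s=2$ is the off-diagonal device used by Yan and Yao (2026a).

In version (T), $\ell_\theta$ is the real part of a linear combination of terms $e^{\mathrm i\omega\langle X,g\rangle}$, with $g=\beta_k$ or $g=\beta_k-\beta_l$. For each subject, draw an independent Poisson variable $N^*$ with mean $\nu=N/8$. Replace each such term by the Poisson estimator (see Beskos et al., 2006)

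$$\mathcal E(g)=\prod_{j\le\min(N^*,N)}\{1+\mathrm i\omega V_j(g)/\nu\}.$$

The estimator is computed in three steps.

**Step 1.** Put $m=\lceil\min\{n^{1/(a+2b)},(nN)^{1/(2a+2b)}\}\rceil$. Let $\mathcal G$ be the finite set of $\theta\in\bigcup_{K=1}^{\bar K}\Theta_K$ with the following coordinates. The scalar coordinates are multiples of $1/n$. The $j$th coefficient of each slope is a multiple of $m^{-b}(j/m)^{a/2}$ for $j\le m$, and zero for $j>m$.

**Step 2.** Let $B$ be the least odd integer with $B\ge8\log(n|\mathcal G|)$. From the first half of the sample, form $B$ disjoint blocks of size $\lfloor n/(2B)\rfloor$, and let $\hat L_s(\theta)$ be the average of $\hat\ell_\theta$ over block $s$. Define

$$\Psi(\theta,\theta')=\operatorname*{median}_{s\le B}\{\hat L_s(\theta)-\hat L_s(\theta')\}+\frac{K(\theta)-K(\theta')}{\log n},\qquad\hat\theta\in\arg\min_{\theta\in\mathcal G}\max_{\theta'\in\mathcal G}\Psi(\theta,\theta'),$$

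where $K(\theta)$ is the number of groups in $\theta$. This is a penalized median-of-means rule (Lecué and Lerasle, 2020). Set $\hat K=K(\hat\theta)$, and let $\hat{\mathcal B}$ be the set of slopes in $\hat\theta$.

**Step 3.** Put $m_1=\lceil n^{1/(a+2b-1)}\rceil$ if $N\ge n^{a/(a+2b-1)}$, and $m_1=m$ otherwise. Let $\mathbb V$ be the space of parameter increments whose slope parts lie in the span of $\varphi_1,\dots,\varphi_{m_1}$. Let $\hat L$ be the average corrected loss over the second half of the sample. Find the Newton step $u\in\mathbb V$ satisfying

$$D^2\hat L(\hat\theta)[u,w]=-D\hat L(\hat\theta)[w]\quad\text{for all }w\in\mathbb V,\tag{4}$$

taking $u=0$ if the system is singular. Let $\hat{\mathcal A}$ be the set of intercepts in $\tilde\theta=\hat\theta+u$.

## 3. Theoretical results

Write $\|\xi\|_{P,q}=(E|\xi|^q)^{1/q}$. Let $\mathcal A^0$ and $\mathcal B^0$ be the sets of true intercepts and slopes. Let $H$ be the two-sided Hausdorff distance, taken in $L^2$ for slopes.

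**Assumption 1.** The subjects are independent and identically distributed. Within a subject, $X$, the pair $(Z,\epsilon)$, the $T_j$ and the $e_j$ are mutually independent. The $T_j$ are uniform on $[0,1]$. The $e_j$ have a common law with mean zero and variance $\sigma^2\le C_0$.

**Assumption 2.** We have $K_0\le\bar K$, $\pi_k=P(Z=k)\ge1/C_0$, $|\mu_k^0|\le C_0$ and $|\langle\beta_k^0,\varphi_j\rangle|\le C_0j^{-b}$. For $k\ne l$, $\|\beta_k^0-\beta_l^0\|\ge1/C_0$.

**Assumption 3.** Let $q=4r$ in version (P) and $q=4$ in version (T). The process $X$ is centered, $\sup_t\|X(t)\|_{P,q}\le C_0$, and $\|\langle X,h\rangle\|_{P,q}\le C_0\|h\|_a$ for all $h\in L^2$. If $h_1,\dots,h_{2\bar K}$ are orthonormal for $\|\cdot\|_a$, then $(\langle X,h_l\rangle)_{l\le2\bar K}$ has a density bounded by $C_0$.

**Assumption 4.** The condition for the version used holds.

* (P) $N\ge4\bar K-2$, $\epsilon$ is independent of $Z$, $E\epsilon=0$ and $E\epsilon^{2r}\le C_0$.
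* (T) $N\ge2\log n$, $P(\|X\|_\infty^2>C_0N)\le C_0n^{-2}$, $E(\sin\omega\epsilon\mid Z)=0$ and $E(\cos\omega\epsilon\mid Z)\ge1/C_0$.

Distinct slopes are natural here, since parallel groups can be absorbed into an unspecified error law. Assumption 3 makes $E\langle X,h\rangle^2$ comparable to $\|h\|_a^2$. This is a link condition of the kind used by Cardot and Johannes (2010), and it gives eigenvalues of order $j^{-a}$. For large $C_0$, Assumption 3 holds for every centered Gaussian process with this property and a bounded variance function. It also holds for $X=\sum_jj^{-a/2}\xi_j\varphi_j$ if the basis is uniformly bounded and the scores are independent and centered, with uniformly bounded densities and $q$th moments (Rudelson and Vershynin, 2015).

In version (T), the error conditions only fix the meaning of the intercepts. Any given error laws satisfy them after recentering if $C_0$ is large, and symmetric laws need no recentering. For large $C_0$, the condition on $\|X\|_\infty$ holds whenever this variable is sub-Gaussian.

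Constants $C,c>0$ depend only on $(a,b,\bar K,C_0)$ unless stated otherwise.

**Theorem 1.** *Under Assumptions 1–4, $P(\hat K\ne K_0)\le C/n$.*

The next theorem is the main result. It does not take $K_0$ as given.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) We have $E\,H^2(\hat{\mathcal B},\mathcal B^0)\le C\rho_n$.*

*(ii) Let the coefficients and the laws of $X$, $(Z,\epsilon)$ and $e_1$ be fixed, and put $U_k=\langle X,\beta_k^0\rangle$. Then $H(\hat{\mathcal A},\mathcal A^0)=O_p(n^{-1/2})$ under either of the following conditions:*

* *(a) $N\ge n^{a/(a+2b-1)}$;*
* *(b) for every $h$, $E(\langle X,h\rangle\mid U_1,\dots,U_{K_0})$ is a linear combination of the $U_k$.*

Condition (b) holds for Gaussian and elliptical predictors. In version (P) it gives root-$n$ intercepts with bounded $N$. For the slopes, the rate for fully observed curves is reached once $N\gtrsim n^{a/(a+2b)}$.

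The order and slope results extend to deterministic grids, including those of Li et al. (2021).

**Corollary 1.** *Replace the random times by deterministic times that divide $[0,1]$ into intervals of length at most $C_0/n$. Suppose that $X$ is absolutely continuous with $E\|X'\|^2\le C_0$. Keep the other parts of Assumptions 1–3 and the error conditions of Assumption 4(T). Run Steps 1–2 in version (T), tuned with $N=n$, replacing $\mathcal E(g)$ by $e^{\mathrm i\omega\langle\tilde X,g\rangle}$. Here $\tilde X$ is the nearest-neighbor interpolant of the measurements. Then $P(\hat K\ne K_0)\le C/n$ and $E\,H^2(\hat{\mathcal B},\mathcal B^0)\le Cn^{-(2b-1)/(a+2b)}$.*

We next give the lower bounds.

**Theorem 3.** *Let $\{\varphi_j\}$ be the trigonometric basis, and let $C_0$ be sufficiently large in terms of $(a,b,\bar K)$.*

*(i) Fix either version, any $K_0\le\bar K$ and any $N$ allowed by Assumption 4. Every estimator satisfies $\sup E\,H^2(\hat{\mathcal B},\mathcal B^0)\ge c\rho_n$, where the supremum is over models with $K_0$ groups satisfying Assumptions 1–4. This remains true if the labels are observed.*

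*(ii) If $1\le N\le\bar K-1$, there are two models with disjoint slope sets and the same law of the data. If $1\le N\le\bar K-2$, there are two models with different $K_0$ and the same law of the data. All these models satisfy Assumptions 1–3 and have standard normal errors independent of $Z$.*

Part (i) adapts the single-group lower bound of Yan and Yao (2026a) to our class. Part (ii) is specific to latent groups. With Theorem 2, it places the number of measurements needed in the common-error model between $\bar K$ and $4\bar K-2$.

Finally, we explain why the estimator had to change. The bias of classification-based fitting is classical (Bryant and Williamson, 1978), and it affects Theorems 1 and 2 of Li et al. (2021) as stated. Let $X^G=\sum_jj^{-a/2}\xi_j\varphi_j$, with the trigonometric basis and independent standard normal $\xi_j$.

**Proposition 1.** *Let $X=X^G$ with $a=6$, and let $\epsilon\sim N(0,1)$, with $X,Z,\epsilon$ independent. Suppose that the curves are reconstructed, independently of the $\epsilon_i$, with average squared $L^2$ error $o_p(1)$. Minimize the mean squared residual over partitions and coefficients, using $o(n)$ principal components.*

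*(i) If $K_0=1$ and $\mu_1^0=0$, $\beta_1^0=0$, then the logarithm of the minimal loss plus any $o(1)$ penalty prefers $K=2$ to $K=1$ with probability tending to one.*

*(ii) If $K_0=2$ is known, the intercepts are zero and the slopes are $\pm\varphi_1/4$, then the fitted coefficients are inconsistent, even in one-sided Hausdorff distance.*

## 4. Discussion

Under our assumptions, missing labels increase the number of measurements needed for identification. Once Assumption 4 holds, they do not change the minimax rate.

Several questions remain. We have not located the exact threshold between $\bar K$ and $4\bar K-2$, and we do not know whether $N$ must grow when the errors have no moments. The tuning uses $a$, $b$ and $C_0$. Step 2 searches $e^{O(m)}$ candidates, so our results concern statistical accuracy, and we report no numerical study. An adaptive and computationally efficient version would be useful.

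## Appendix A. Proofs

### A.1. Notation

In the upper bounds we may assume that $n$ is large. A direction $v$ consists of increments of the scalar coordinates and slope increments $h_k\in L^2$. Define

$$\|v\|_a^2=|\text{scalar part of }v|^2+\sum_k\|h_k\|_a^2,\qquad\|v\|_N^2=\|v\|_a^2+N^{-1}\sum_k\|h_k\|^2.$$

We use $\|\cdot\|_N$ for single functions too. Put $\delta^2=m^{1-a-2b}$ and $\kappa=1+m^a/N$. The choice of $m$ and the condition $b>1$ give

$$m\kappa/n\le C\delta^2,\qquad\delta^2\le n^{-(a+2b-1)/(2a+2b)}=o(n^{-1/2}),\qquad m^{1-2b}\asymp\rho_n.\tag{A.1}$$

If $h$ is a difference of two admissible slopes, then for every integer $J\ge1$,

$$\|h\|^2\le J^a\|h\|_a^2+CJ^{1-2b}.\tag{A.2}$$

Taking $J$ to be a large constant shows that $\|\beta_k^0-\beta_l^0\|_a\ge c$ for $k\ne l$.

Let $\theta^0\in\Theta_{K_0}$ contain the true intercepts and slopes. In version (P), take $p_k^0=\pi_k$ and $M_s^0=E\epsilon^s/s!$. In version (T), take $p_k^0=\pi_kE(\cos\omega\epsilon\mid Z=k)$. In both cases $p_k^0\ge C_0^{-2}$ and $E(e^{zY}\mid X)=f_{\theta^0}(X)$. Hence $L(\theta)=E\ell_\theta$ satisfies

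$$\Delta(\theta):=L(\theta)-L(\theta^0)=E|f_\theta-f_{\theta^0}|^2,\qquad DL(\theta^0)=0,$$

$$\mathcal I[v,w]:=D^2L(\theta^0)[v,w]=2E\{Df_{\theta^0}[v]\cdot Df_{\theta^0}[w]\}.$$

In version (T), we analyze a slightly modified loss. Extend each subject's measurements to an infinite sequence, use all $N^*$ factors in $\mathcal E$, and multiply $\hat\ell_\theta$ by $I=1\{\|X\|_\infty^2\le C_0N\}$. The Poisson tail bound gives $P(N^*>N)\le(e/8)^N\le n^{-2}$. Thus, with probability at least $1-C/n$, no subject's loss is changed. Since the estimated slopes are bounded, it suffices to prove the theorems for the modified loss, which we again call $\hat\ell_\theta$.

### A.2. Two lemmas

**Lemma 1.** *Uniformly over $K\le\bar K$ and $\theta\in\Theta_K$, for $j=0,1,2$,*

$$\|D^j\hat\ell_\theta[v_1,\dots,v_j]\|_{P,2}\le C\prod_l\|v_l\|_N,\tag{A.3}$$

$$\big|\{ED^j\hat\ell_\theta-D^jL(\theta)\}[v_1,\dots,v_j]\big|\le Cn^{-1}\prod_l\|v_l\|_a.\tag{A.4}$$

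*Moreover, $|D^jL(\theta)[v_1,\dots,v_j]|\le C\prod_l\|v_l\|_a$ for $j\le3$.*

**Proof.** The last claim follows by differentiating $E|f_\theta-f_{\theta^0}|^2$ and applying Hölder's inequality with Assumption 3. For the other claims, define

$$\Lambda(h)^2=\int_0^1(X^2+\sigma^2)|h|^2,\qquad G(h)=|\langle X,h\rangle|+N^{-1/2}\Lambda(h).$$

Given $(X,Y)$, the $V_j(h)$ are independent across $j$, with mean $\langle X,h\rangle$ and second moment $\Lambda(h)^2$. Minkowski's integral inequality gives $\|\Lambda(h)\|_{P,q}\le C\|h\|$. Hence $\|G(h)\|_{P,q}\le C\|h\|_N$.

*Version (P).* Expand $\mathcal U^2$ as an average over pairs of index tuples. The proportion of pairs sharing exactly $k$ indices is at most $CN^{-k}$. In the conditional expectation, a shared index contributes at most $\Lambda(h_l)\Lambda(h_{l'})$ in absolute value, and an unshared index contributes $\langle X,h_l\rangle$. Therefore

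$$E\{\mathcal U(h_1,\dots,h_s)^2\mid X,Y\}\le C\prod_lG(h_l)^2.$$

The loss $\hat\ell_\theta$ is a sum of boundedly many terms $Y^t\mathcal U(\beta_{k_1},\dots,\beta_{k_s})$, with $t\le r$ and $s+t\le2r$. Their coefficients are polynomials in the scalar coordinates. We have $E(Y^{2t}\mid X)\le C(1+\sum_k|U_k|)^{2t}$ and $2(s+t)\le q$. Hölder's inequality thus gives

$$\|Y^t\mathcal U(h_1,\dots,h_s)\|_{P,2}\le C\prod_l\|h_l\|_N.$$

Multilinearity and $\|\beta_k\|_N\le C$ yield (A.3). Each $\mathcal U$ is conditionally unbiased, so the left side of (A.4) is zero.

*Version (T).* The Poisson generating function gives, for complex-valued $g$,

$$E\{\mathcal E(g)\mid X,Y\}=e^{\mathrm i\omega\langle X,g\rangle},\qquad E\{|\mathcal E(g)|^2\mid X,Y\}=\exp\{-2\omega\operatorname{Im}\langle X,g\rangle+\omega^2\Lambda(g)^2/\nu\},$$

where $\langle X,g\rangle=\int Xg$. Now let $g,h_1,\dots,h_j$ be real, with $\|g\|\le C$. On $\{I=1\}$ we have $\Lambda(g)^2\le CN$. The conditional second moment at $g+\sum_l\zeta_lh_l$ is then at most $C$ for all complex $\zeta_l$ with $|\zeta_l|G(h_l)\le1$. Since $\mathcal E$ is a polynomial in the $\zeta_l$, Cauchy's integral formula and Jensen's inequality give

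$$E\{I\,|D^j\mathcal E(g)[h_1,\dots,h_j]|^2\mid X,Y\}\le C\prod_lG(h_l)^2.$$

The coefficients of the terms $\mathcal E(g)$ in $\hat\ell_\theta$ are bounded, as are their derivatives. With $q=4$, this proves (A.3). These bounds also justify differentiating the identity $E\hat\ell_\theta=E(I\ell_\theta)$. By Cauchy–Schwarz, the left side of (A.4) is at most $CP(I=0)^{1/2}\prod_l\|v_l\|_a$, as required. ∎

For $\theta\in\Theta_{K_0}$, let $d(\theta)$ be the minimum of $\|\theta-\theta^0\|_a$ over relabelings of $\theta$. The next proof follows the compactness method for strong identifiability (Chen, 1995; Do et al., 2022). Its constant must not depend on the dimension, so we let the law of the predictor vary too. The use of $2K-1$ moments is classical (Lindsay, 1989).

**Lemma 2.** *We have $\Delta(\theta)\ge c\,d(\theta)^2$ on $\Theta_{K_0}$, and $\mathcal I[v,v]\ge c\|v\|_a^2$ for every direction $v$.*

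**Proof.** Suppose that the first claim fails. Then there is a sequence of admissible models and parameters with $d(\theta)>0$ and $\Delta(\theta)/d(\theta)^2\to0$. Label each $\theta$ so that $d(\theta)=\|\theta-\theta^0\|_a$.

For each member of the sequence, choose $2\bar K$ functions that are orthonormal for $\|\cdot\|_a$ and whose span contains all $\beta_k$ and $\beta_k^0$. Let $\gamma_k,\gamma_k^0\in\mathbb R^{2\bar K}$ be the coordinates of the slopes. Let $\xi$ be the vector of inner products of $X$ with the chosen functions. Then $f_\theta(X)=F_\vartheta(\xi)$, where

$$F_\vartheta(x)=M\sum_kp_ke^{z(\mu_k+\gamma_k\cdot x)},\qquad\vartheta=(M,(p_k,\mu_k,\gamma_k)_k).$$

The parameters $\vartheta,\vartheta^0$ are bounded, and the laws of $\xi$ are tight. Pass to a subsequence along which $K_0$ is constant and $\vartheta$, $\vartheta^0$, $(\vartheta-\vartheta^0)/d(\theta)$ and the law of $\xi$ all converge. In the limit, the $\gamma_k^0$ are distinct, the $p_k^0$ are positive, and $\xi$ has a density bounded by $C_0$.

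The functions $(F_\vartheta-F_{\vartheta^0})/d(\theta)$ converge locally uniformly to a real-analytic function. By Skorokhod's representation and Fatou's lemma, it vanishes almost surely under the limit law. It therefore vanishes on a set of positive Lebesgue measure, and hence everywhere. According to whether $\lim d(\theta)$ is positive or zero, the limits satisfy one of the following:

* (I) $F_\vartheta\equiv F_{\vartheta^0}$, although $\vartheta$ is not a relabeling of $\vartheta^0$;
* (II) $DF_{\vartheta^0}[v]\equiv0$ for a unit vector $v=(\dot M,(\dot p_k,\dot\mu_k,\dot\gamma_k)_k)$.

If the second claim fails, apply the same reduction to the true slopes and the slope parts of unit directions $v$ with $\mathcal I[v,v]\to0$. This again yields (II). It remains to exclude (I) and (II).

*Version (T).* Exponentials with distinct frequency vectors are linearly independent over the polynomials. In case (I), after relabeling, $\gamma_k=\gamma_k^0$ and $p_ke^{\mathrm i\omega\mu_k}=p_k^0e^{\mathrm i\omega\mu_k^0}$. Both phases lie in $[-1,1]$, so $\vartheta=\vartheta^0$. In case (II), $\dot p_k+\mathrm i\omega p_k^0(\dot\mu_k+\dot\gamma_k\cdot x)\equiv0$ for each $k$, so $v=0$. Both conclusions are contradictions.

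*Version (P).* Consider the coefficient of $z^s$ in $F_\vartheta(x)$. Since $M$ has no linear term, its homogeneous parts of degrees $s$ and $s-1$ in $x$ are

$$\frac1{s!}\sum_kp_k(\gamma_k\cdot x)^s\quad\text{and}\quad\frac1{(s-1)!}\sum_kp_k\mu_k(\gamma_k\cdot x)^{s-1}.$$

Powers of linear forms span the homogeneous polynomials. Hence, for each polynomial $Q$ of the indicated degree, the following are fixed linear functionals of $F_\vartheta$:

$$\sum_kp_kQ(\gamma_k)\quad(\deg Q\le r),\qquad\sum_kp_k\mu_kQ(\gamma_k)\quad(\deg Q\le r-1).\tag{A.5}$$

In case (I), there are at most $2K_0\le r+1$ distinct points among the $\gamma_k$ and $\gamma_k^0$. A product of at most $r$ affine functions isolates any one of them. The first family in (A.5) therefore gives $(p_k,\gamma_k)=(p_k^0,\gamma_k^0)$ after relabeling. The second family gives $\mu_k=\mu_k^0$, because $K_0-1\le r-1$. Finally, $\sum_kp_k^0e^{z\mu_k^0}$ has a nonzero constant term and is invertible modulo $z^{r+1}$. Evaluation at $x=0$ then gives $M=M^0$.

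In case (II), differentiating the first family gives

$$\sum_k\{\dot p_kQ(\gamma_k^0)+p_k^0\nabla Q(\gamma_k^0)\cdot\dot\gamma_k\}=0.$$

Take $Q(\gamma)=A(\gamma)\prod_{l\ne k}|\gamma-\gamma_l^0|^2$ with $A$ affine. Its degree is at most $r$. Its value and gradient are arbitrary at $\gamma_k^0$ and vanish at the other points. Thus $\dot p_k=0$ and $\dot\gamma_k=0$. The second family then gives $\dot\mu_k=0$, and invertibility gives $\dot M=0$. Both cases are excluded. ∎

### A.3. Proofs of Theorem 1, Theorem 2(i) and Corollary 1

Since $m^m/m!\le e^m$ and $\log n\le Cm$,

$$|\mathcal G|\le n^C\prod_{j\le m}\{3C_0(m/j)^{b+a/2}\}^{\bar K}\le e^{Cm}.$$

Hence $B\le Cm$. Truncate $\theta^0$ and round its coordinates toward zero to obtain $\theta^*\in\mathcal G$. Then

$$\|\theta^*-\theta^0\|_a^2\le C\Big(n^{-2}+m\cdot m^{-a-2b}+\sum_{j>m}j^{-a-2b}\Big)\le C\delta^2.$$

Lemma 1 and Taylor's formula give $\Delta(\theta^*)\le C\delta^2$.

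Let $s(\theta)=\|\hat\ell_\theta-\hat\ell_{\theta^*}\|_{P,2}$. By Chebyshev's inequality, a block average of $\hat\ell_\theta-\hat\ell_{\theta^*}$ deviates from its mean by more than $C(m/n)^{1/2}s(\theta)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le1/(n|\mathcal G|)$. Take a union bound and use (A.4). With probability at least $1-1/n$, every $\theta\in\mathcal G$ satisfies

$$\Psi(\theta,\theta^*)\ge\Delta(\theta)-C\delta^2-C(m/n)^{1/2}s(\theta)+\frac{K(\theta)-K_0}{\log n}.\tag{A.6}$$

We work on this event. By (A.1) and (A.3), $(m/n)^{1/2}s(\theta)\le C\delta=o(1/\log n)$. There are three cases.

* If $K(\theta)>K_0$, then $\Delta(\theta)\ge0$ gives $\Psi(\theta,\theta^*)\ge1/(2\log n)$.
* If $K(\theta)<K_0$, add groups of weight zero. Lemma 2 and $p_k^0\ge C_0^{-2}$ give $\Delta(\theta)\ge c$, and the same bound follows.
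* If $K(\theta)=K_0$, label $\theta$ optimally. Then (A.3) gives $s(\theta)\le C\|\theta-\theta^*\|_N\le C\kappa^{1/2}\{d(\theta)+\delta\}$.

In the third case, (A.1), (A.6) and Lemma 2 yield

$$\Psi(\theta,\theta^*)\ge c\,d(\theta)^2-C\delta\{d(\theta)+\delta\}\ge\tfrac c2d(\theta)^2-C'\delta^2.$$

The function $\Psi$ is antisymmetric, so the three cases imply $\max_\theta\Psi(\theta^*,\theta)\le C\delta^2$. The definition of $\hat\theta$ then gives $\Psi(\hat\theta,\theta^*)\le C\delta^2$. Applying the three cases to $\hat\theta$, we obtain

$$\hat K=K_0,\qquad d(\hat\theta)\le C\delta.\tag{A.7}$$

This proves Theorem 1. By (A.2) with $J=m$, after relabeling, $\max_k\|\hat\beta_k-\beta_k^0\|^2\le Cm^{1-2b}\le C\rho_n$. The exceptional event contributes at most $C/n\le C\rho_n$ to the risk. This proves Theorem 2(i).

The argument used Lemma 2, the smoothness of $L$, independence of subjects, (A.3) for $j\le1$ and (A.4) for $j=0$. It does not need identically distributed subjects if $s(\theta)$ is replaced by its maximum over subjects. For Corollary 1, it therefore suffices to check these cases of (A.3) and (A.4) with $N=n$.

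Write $\tilde X-X=R_1+R_2$, where $R_1$ is the noiseless interpolation error and $R_2$ is the interpolated noise. The interpolation cells $I_j$ have length at most $C/n$. Cauchy–Schwarz on each cell gives $\|R_1\|\le C\|X'\|/n$. Given $(X,Y)$, the variable $\langle R_2,h\rangle=\sum_je_j\int_{I_j}h$ is centered, with variance at most $C\|h\|^2/n$. Thus

$$\|\langle\tilde X,h\rangle\|_{P,2}\le C(\|h\|_a+n^{-1/2}\|h\|),$$

which gives (A.3) for $j\le1$. For $\|g\|\le C$, expand to first order in $R_1$ and second order in $R_2$ to get

$$\big|E(e^{\mathrm i\omega\langle\tilde X,g\rangle}\mid X,Y)-e^{\mathrm i\omega\langle X,g\rangle}\big|\le C(\|X'\|+1)/n.$$

This gives (A.4) for $j=0$. ∎

### A.4. Proof of Theorem 2(ii)

Constants may now depend on the fixed model. Condition on a first half of the sample for which (A.7) holds, and label $\hat\theta$ optimally. All bounds below are uniform over such half-samples. Put $\kappa_1=1+m_1^a/N$ and $\tau^2=\delta^2+m_1\kappa_1/n$. Then

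$$\tau^2=o(n^{-1/2}).$$

Indeed, if $N<n^{a/(a+2b-1)}$, this follows from (A.1). Otherwise $\kappa_1\le C$, and $m_1=o(n^{1/2})$ because $a+2b-1>2$.

Define the linear and bilinear forms

$$\zeta=D\hat L(\hat\theta)-\mathcal I[\hat\theta-\theta^0,\cdot],\qquad\Xi=D^2\hat L(\hat\theta)-\mathcal I.$$

By Lemma 1 and Taylor's formula, their means have norms at most $C\delta^2$ and $C\delta$ with respect to $\|\cdot\|_a$. Since $\delta^2\le n^{-1/2}$, (A.3) gives

$$\|\zeta[w]\|_{P,2}\le Cn^{-1/2}\|w\|_N,\qquad\|(\Xi-E\Xi)[v,w]\|_{P,2}\le Cn^{-1/2}\|v\|_N\|w\|_N.$$

The space $\mathbb V$ has dimension at most $Cm_1$, and $\|v\|_N^2\le\kappa_1\|v\|_a^2$ on it. Sum the squares of these bounds over an orthonormal basis of $(\mathbb V,\|\cdot\|_a)$. For the norms of the forms on that space, and any deterministic $w\in\mathbb V$, we get

$$\|\zeta\|=O_p(\tau),\qquad\|\Xi\|=O_p(\delta+n^{1/2}\tau^2)=o_p(1),\qquad\|\Xi[\cdot,w]\|=O_p(\tau\|w\|_N).$$

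By Lemma 2, system (4) is nonsingular with probability tending to one, and $\|u\|_a=O_p(\tau)$. Hence $\|\tilde\theta-\theta^0\|_a=O_p(\tau)$. For deterministic $w\in\mathbb V$ with $\|w\|_N\le C$, equation (4) gives

$$\mathcal I[\tilde\theta-\theta^0,w]=-\zeta[w]-\Xi[u,w]=O_p(n^{-1/2}+\tau^2)=O_p(n^{-1/2}).\tag{A.8}$$

Fix $k$ and let $\lambda(v)$ be the $\mu_k$ coordinate of $v$. Let $\Pi$ truncate each slope after $m_1$ coefficients.

*Condition (a).* By Lemma 2, there is $w\in\mathbb V$ with $\mathcal I[\cdot,w]=\lambda$ on $\mathbb V$ and $\|w\|_a\le C$. Since $\kappa_1\le C$, also $\|w\|_N\le C$. Now $\tilde\theta-\Pi\theta^0\in\mathbb V$, so

$$\tilde\mu_k-\mu_k^0=\mathcal I[\tilde\theta-\theta^0,w]+\mathcal I[\theta^0-\Pi\theta^0,w].$$

The first term is $O_p(n^{-1/2})$ by (A.8). The second is bounded by $Cm_1^{(1-a-2b)/2}\le Cn^{-1/2}$.

*Condition (b).* Let $\mathbb S$ be the finite-dimensional space of directions whose slope parts lie in the span of the true slopes. By Lemma 2, there is a fixed $w^0\in\mathbb S$ with $\mathcal I[\cdot,w^0]=\lambda$ on $\mathbb S$.

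This identity extends to every direction $v$. Write $v=v_1+v_2$, where $v_1\in\mathbb S$, the scalar part of $v_2$ is zero, and each slope part $h$ of $v_2$ has $\langle X,h\rangle$ uncorrelated with $U=(U_1,\dots,U_{K_0})$. Condition (b) gives $E(\langle X,h\rangle\mid U)=0$, and hence $E(Df_{\theta^0}[v_2]\mid U)=0$. Since $Df_{\theta^0}[w^0]$ is a function of $U$, we get $\mathcal I[v_2,w^0]=0=\lambda(v_2)$.

Take $w=\Pi w^0$. The slope parts of $w^0$ are fixed combinations of the true slopes, so $\|w\|_N\le C$ and $\|w^0-w\|_a\le C\delta$. By (A.8),

$$\tilde\mu_k-\mu_k^0=\mathcal I[\tilde\theta-\theta^0,w]+O_p(\tau\delta)=O_p(n^{-1/2}).\qquad∎$$

### A.5. Proof of Theorem 3

*Part (i).* Take $X=X^G$, standard normal $\epsilon$ and $e_j$, equal proportions and zero intercepts. Since $a>1$, the process has continuous paths, and its supremum is sub-Gaussian by Fernique's theorem. Let $\beta_k^0=(k-1)\varphi_1$ for $k\ge2$, and let $\beta_1^0$ range over

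$$\eta m^{-b}\sum_{j=m+1}^{2m}s_j\varphi_j,\qquad s_j\in\{-1,1\},$$

where $0<\eta\le\min(2^{-b},1/10)$. These models satisfy Assumptions 1–4 for large $C_0$. Reveal the labels.

Let $\Gamma$ be the covariance operator, and let $Q_T(h)$ be the variance of $E(\langle X,h\rangle\mid T,W)$ given $T$. This is a nonnegative quadratic form bounded by $\|h\|_a^2$. The covariance matrix of $W$ given $T$ dominates the identity, so also $Q_T(h)\le\sum_j(\Gamma h)(T_j)^2$. Suppose that $\beta$ and $\beta'$ differ in one sign, and put $h=\beta-\beta'$. Then

$$EQ_T(h)\le4\eta^2m^{-2b}\min(m^{-a},Nm^{-2a})\le4\eta^2/n.$$

Given $(T,W)$ and $Z=1$, the response is normal with variance $1+\|\beta\|_a^2-Q_T(\beta)\in[1,2]$. Under $\beta$ and $\beta'$, the conditional means have expected squared difference $EQ_T(h)$. Since $\|\beta\|_a=\|\beta'\|_a$, the squared difference of the variances is at most $Q_T(h)Q_T(\beta+\beta')\le Q_T(h)$. The Kullback–Leibler divergence between the two full samples is therefore at most $C\eta^2$.

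For small fixed $\eta$, neighboring laws are thus within total variation distance $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that the maximal expected number of wrongly estimated signs is then at least $m/4$. The minimax squared $L^2$ risk for $\beta_1^0$ is consequently at least $cm^{1-2b}\ge c\rho_n$.

Given an estimated set, take its element of least norm and project it onto the ball of radius $1/10$. If $H\le1/10$, that element has norm at most $1/5$, so its nearest true slope is $\beta_1^0$ and the error is at most $H$. Otherwise the error is at most $1/5\le2H$. The lower bound therefore transfers to $H^2$.

*Part (ii).* We hide two scores in the curve so that $N$ measurements reveal only polynomials of degree $N$ in them. The construction borrows the idea of additive secret sharing.

Put $J=2\bar K$. For $x\in(-1/2,1/2)$, let $A_1,\dots,A_{J-1}$ be independent and uniform on $[0,1)$. Choose $A_J\in[0,1)$ so that $\sum_lA_l\equiv x+1/2$ modulo one. The $A_l$ are exchangeable, and any $J-1$ of them are independent uniforms, whatever $x$ is. The number $t=\sum_lA_l-x-1/2$ lies in $\{0,\dots,J-1\}$. Given $A$, draw $A'$ uniformly from the vectors in $\{0,1\}^J$ with $t$ ones, and set

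$$\xi_l=A_l-A_l'-1/(2J).$$

Then $\sum_l\xi_l=x$.

Let $S$ be an index set with $|S|\le N$. Given $A$, the probability that $A_S'$ equals a specified pattern with $k$ ones is

$$(t)_k\,(J-t)_{|S|-k}/(J)_{|S|},$$

in falling factorial notation. This is a polynomial of degree $|S|$ in $t$. Substitute $t=\sum_lA_l-x-1/2$, expand, and multiply by any bounded function of $A_S$. Each coefficient of a power of $x$ is a sum of terms involving at most $2N\le J-1$ coordinates of $A$. Its expectation therefore does not depend on $x$. Hence, for every bounded $\psi$,

$$E\psi(\xi_S)\text{ is a polynomial in }x\text{ of degree at most }|S|.\tag{A.9}$$

Let $R=(R_1,R_2)$ be uniform on the disc of radius $1/2$ about the origin. Given $R$, run the construction independently with $x=R_1$ and $x=R_2$. This gives a bounded vector $\xi\in\mathbb R^{2J}$, which is centered by exchangeability. The two vectors $A$ have joint density at most $4/\pi$. Since $\xi$ is obtained from them by one of finitely many translations, it also has a bounded density.

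Choose smooth orthonormal functions $g_1,\dots,g_{2J}$ with disjoint supports inside $(0,1)$. Let $\mathsf P$ be the $L^2$ projection onto their span. With $X^G$ independent of $\xi$, define

$$X=\sum_l\xi_lg_l+X^G-\mathsf PX^G,\qquad\beta_\alpha=\cos\alpha\sum_{l\le J}g_l+\sin\alpha\sum_{l>J}g_l.$$

Then $\langle X,\beta_\alpha\rangle=R_1\cos\alpha+R_2\sin\alpha$.

We check Assumption 3. The $g_l$ have rapidly decreasing Fourier coefficients, so $\|\mathsf Ph\|\le C\|h\|_a$. It follows that $\|\mathsf Ph\|^2+\|h-\mathsf Ph\|_a^2\asymp\|h\|_a^2$. Assumption 3 would therefore hold if $\xi$ were standard normal. The actual law of $\xi$ is bounded by a constant multiple of the standard normal law, so the moment and density bounds hold for $X$.

For $N<K\le\bar K$ and any $\alpha$, take $K$ equally likely groups with zero intercepts and slopes $\beta_{\alpha_k}$, where $\alpha_k=\alpha+2\pi k/K$. Take $\epsilon$ and $e_j$ standard normal. Assumptions 1 and 2 hold for large $C_0$.

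Given $T$, the vector $W$ involves at most $N$ coordinates of $\xi$. Apply (A.9) to the two conditionally independent halves of $\xi$. For bounded $\psi$, it shows that $E\{\psi(W)\mid R,T\}=Q(R)$, where $Q$ is a polynomial of total degree at most $N$. This polynomial does not depend on $\alpha$ or $K$. Let $O_\alpha$ be rotation through the angle $\alpha$. By the rotational invariance of $R$, for bounded $\chi$,

$$E\{\chi(Y)\psi(W)\mid T\}=E\Big\{\chi(R_1+\epsilon)\,\frac1K\sum_{k=1}^KQ(O_{\alpha_k}R)\ \Big|\ T\Big\}.$$

The function $\alpha\mapsto Q(O_\alpha R)$ is a trigonometric polynomial of degree at most $N<K$. Its average over $K$ equally spaced angles equals its average over the circle. The law of the data therefore depends on neither $\alpha$ nor $K$.

For the first claim, take $K=\bar K$ with $\alpha=0$ and $\alpha=\pi/\bar K$. For the second, take $K=\bar K-1$ and $K=\bar K$. ∎

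### A.6. Proof of Proposition 1

In both examples $Y$ is centered normal. Splitting the sample by the sign of $Y$ and fitting two constants gives loss $(1-2/\pi)\operatorname{Var}(Y)+o_p(1)$. This bounds the minimal two-group loss from above.

In (i), the one-group fit projects the errors onto an independent subspace of dimension $o(n)$, so its loss tends to one. The criterion at $K=2$ minus that at $K=1$ is at most $\log(1-2/\pi)+o_p(1)$, and $\log(1-2/\pi)<0$.

In (ii), $\operatorname{Var}(Y)=17/16$, so the minimal root mean squared residual is at most $0.63+o_p(1)$. Suppose that each fitted intercept and slope is within $\eta$ of a true one. For any partition, the fitted values then have root mean square at most $1/4+C\eta+o_p(1)$. By the triangle inequality, the root mean squared residual is at least $(\sqrt{17}-1)/4-C\eta-o_p(1)$. Since $(\sqrt{17}-1)/4>0.78$, this event has probability tending to zero for small fixed $\eta$. ∎

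## References

Beskos, A., Papaspiliopoulos, O., Roberts, G.O., Fearnhead, P., 2006. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. J. R. Stat. Soc. Ser. B 68, 333–382.

Bryant, P., Williamson, J.A., 1978. Asymptotic behaviour of classification maximum likelihood estimates. Biometrika 65, 273–281.

Cardot, H., Johannes, J., 2010. Thresholding projection estimators in functional linear models. J. Multivariate Anal. 101, 395–408.

Chen, J., 1995. Optimal rate of convergence for finite mixture models. Ann. Statist. 23, 221–233.

DeSarbo, W.S., Cron, W.L., 1988. A maximum likelihood methodology for clusterwise linear regression. J. Classification 5, 249–282.

Do, D., Do, L., Nguyen, X., 2022. Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

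Kitamura, Y., Laage, L., 2018. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Lecué, G., Lerasle, M., 2020. Robust machine learning by median-of-means: theory and practice. Ann. Statist. 48, 906–931.

Li, T., Song, X., Zhang, Y., Zhu, H., Zhu, Z., 2021. Clusterwise functional linear regression models. Comput. Statist. Data Anal. 158, 107192.

Lindsay, B.G., 1989. Moment matrices: applications in mixtures. Ann. Statist. 17, 722–740.

Nakamura, T., 1990. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. Biometrika 77, 127–137.

Rudelson, M., Vershynin, R., 2015. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. 2015, 9594–9617.

Späth, H., 1979. Algorithm 39: clusterwise linear regression. Computing 22, 367–373.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

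Wang, X., Liu, L.Y.-F., Zhu, H., 2023. Functional finite mixture regression models. Statist. Sinica 33, 2087–2115.

Yan, S., Yao, F., 2026a. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S., Yao, F., 2026b. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Fu, Y., Lee, T.C.M., 2011. Functional mixture regression. Biostatistics 12, 341–353.
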